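# A Cut Condition for the Convexification of Optimal Active Power Flow with Phase Shifters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the second-order cone relaxation of optimal power flow (OPF) on meshed networks with controllable phase shifters. The model has exact active-power balance, variable voltage magnitudes, flow limits and a nondecreasing cost, and it leaves reactive power unconstrained. Sojoudi and Lavaei proved exactness when every line has a monotone flow curve and OPF is feasible for every admissible voltage profile. We show that both assumptions can be replaced by a cut condition: in each set of buses, the minimum generation is at most the load plus the export capacity. When this condition fails, operating points with monotone-range angles are needed only for the voltage profiles of certain *critical* buses. This statement contains the earlier theorem. If all lines reach their flow limits within the monotone range, the critical buses can be found by minimum cuts. For nondegenerate bounds, none of them can be omitted in the worst case over admittances and voltage limits. A single critical bus can make OPF strongly NP-hard. With no critical bus, such lines and a convex cost, every local minimum with monotone-range angles is global.**

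## I. Introduction

The optimal power flow (OPF) problem is nonconvex, and even its feasibility is NP-hard to decide [1], [2]. The relaxations based on second-order cone programming (SOCP) [3] and semidefinite programming [4] nevertheless solve many instances globally. On a meshed network, the SOCP relaxation is exact if controllable phase shifters are placed outside a spanning tree and loads may be over-satisfied [5], [6].

Over-satisfaction discards the lower bounds on the injections, and these bounds can destroy exactness even for two buses [7]. The paper [8] keeps the active-power lower bounds for trees with fixed voltage magnitudes and small angles. Sojoudi and Lavaei [9] treat meshes with phase shifters and variable magnitudes. They assume that each line has a monotone flow curve and that OPF is feasible for *every* vector of magnitudes within the limits. Their proof rests on a fixed-voltage network flow theorem, developed in full in [10]. Other conditions, which do cover reactive power, concern radial networks [11], [12]; see [13] for a survey. The role of the cycle constraints in meshes has recently been re-examined in [14].

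The second assumption of [9] involves a continuum of nonconvex feasibility problems, and one badly chosen voltage profile violates it. The objective of this work is to determine how much of it is needed. In the model of [9], we prove the following.

- A cut condition replaces both assumptions. If the lines are lossy and the cost is strictly increasing, every solution of the relaxation is then an operating point (Theorem 1).
- In general, a weakened form of the second assumption, imposed only at the critical buses, suffices (Theorem 2). This contains the exactness theorem of [9].
- For nondegenerate bounds, neither the cut condition nor the set of critical buses can be improved without further information on the admittances and voltage limits (Theorem 3). One critical bus can cause strong NP-hardness (Theorem 4).
- With no critical bus, a convex cost and flow limits reached within the monotone range, there is no spurious local minimum in that range (Theorem 5). The closest result of this kind that we know is [15].

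We borrow the geometry of a single line from [8]. Lemma 4 is a variant of the box-preservation property in [10]. Shifting power along unsaturated lines is the augmenting-path idea of generalized flows [16].

*Notations:* Vector inequalities are componentwise, and $\mathcal S^c$ is the complement of a set of buses $\mathcal S$. For numbers $x_k$ on buses and $a_{lm}$ on directed lines, $x(\mathcal S)$ is the sum over $\mathcal S$, and $a(\mathcal S,\mathcal T)$ is the sum over the lines from $\mathcal S$ to $\mathcal T$.

## II. Illustrative Example

Consider the three-bus cycle of [9]. The lines $(1,2)$, $(2,3)$, $(3,1)$ have impedances $0.3+\mathrm i$, $0.4+\mathrm i$, $0.5+\mathrm i$ and flow limits $71.29$, $90.89$, $37.21$. Buses 1 and 2 each have a generator and a load of $100$. Bus 3 has a load in $[10,20]$. We add a phase shifter and let all magnitudes vary in $[9.5,10.5]$.

Both assumptions of [9] can fail here. At magnitudes $10$, the angles $0^\circ$ and $180^\circ$ give line $(1,2)$ the flow pairs $(0,0)$ and $(55.05,55.05)$. Both obey the limits, so the flow curve is not monotone. Next, limit each generator to $105.25$. The problem is feasible at magnitudes $10$, with outputs of about $105.16$ and $105.12$. It is infeasible at $(10.5,9.5,10.5)$, where the losses exceed $0.62$.

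Now allow arbitrary upper limits, and let $G_1,G_2\ge0$ be the minimum outputs. The export capacities defined in Section III equal the flow limits in this network, and the cut condition reduces to

$$G_1\le 208.5,\qquad G_1+G_2\le 220 .$$

These two inequalities guarantee exactness. If instead $(G_1,G_2)=(0,235)$, the set $\{2,3\}$ has a forced surplus of $115$ and can export only $108.5$. The remainder must be dissipated in its internal line. The relaxation can dissipate power fictitiously, whereas the network may need particular voltages to do so. Buses 2 and 3 are then critical.

## III. Main Results

### A. OPF and Its SOCP Relaxation

Consider a connected network with buses $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and a set $\mathcal L$ containing both directions of each line. The admittance of a line satisfies $y_{lm}^*=g+\mathrm ib=|y|e^{\mathrm i\phi}\ne0$ with $g,b\ge0$. We omit the subscripts of $g,b,\phi$. The line is *lossy* if $g>0$.

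Let $\mathbf W$ be a Hermitian matrix specified on the diagonal and on $\mathcal L$, and write $w_k=W_{kk}$. The flows and net injections are

$$P_{lm}=g(w_l-\operatorname{Re}W_{lm})+b\operatorname{Im}W_{lm},\qquad p_k=\sum_{m:(k,m)\in\mathcal L}P_{km}. \tag{1}$$

We call $\mathbf W$ a *state* if

$$(V_k^{\min})^2\le w_k\le (V_k^{\max})^2,\qquad P_{lm}\le P_{lm}^{\max},\qquad |W_{lm}|^2\le w_lw_m \tag{2}$$

for all buses and lines. Here $0<V_k^{\min}\le V_k^{\max}<\infty$ and $P^{\max}_{lm}=P^{\max}_{ml}\in(0,\infty]$. The states form a compact convex set. In every state, the loss $L_{lm}=P_{lm}+P_{ml}=g(w_l+w_m-2\operatorname{Re}W_{lm})$ is nonnegative, so $|P_{lm}|\le P_{lm}^{\max}$.

Let $\underline{\mathbf p}\le\overline{\mathbf p}$ be the finite generation limits minus the loads. A state is *feasible* if $\underline{\mathbf p}\le\mathbf p\le\overline{\mathbf p}$. A line is *physical* if $|W_{lm}|^2=w_lw_m$, and *regular* if in addition $\theta_{lm}=\measuredangle W_{lm}$ lies in $[-\phi,\phi]$. A state is physical or regular if all its lines are.

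Physical states are precisely the operating points of the network with phase shifters outside a spanning tree [5], [6]. The tree determines the bus angles, and each shifter absorbs the mismatch on its own line.

The cost $f(\mathbf p)$ is continuous and nondecreasing throughout. (Monotonicity is implicit in the theorems of [9].) The *SOCP relaxation* minimizes $f$ over the feasible states. *OPF* will mean the problem with phase shifters, which minimizes $f$ over the feasible physical states. The relaxation is *exact* if it is infeasible or has a physical solution.

Theorem 1 of [9] establishes exactness under the following two assumptions.

*Assumption 1:* For each line and all end magnitudes within their limits, the physical pairs $(P_{lm},P_{ml})$ obeying the flow limits form a strictly decreasing curve with more than one point.

*Assumption 2:* For every vector of magnitudes within the limits, OPF has a feasible point with these magnitudes.

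### B. Export Capacity of a Line

On a physical line, with $\theta=\theta_{lm}$,

$$P_{lm}=|y|\big(w_l\cos\phi-\sqrt{w_lw_m}\cos(\theta+\phi)\big),\qquad P_{ml}=|y|\big(w_m\cos\phi-\sqrt{w_lw_m}\cos(\theta-\phi)\big). \tag{3}$$

*Definition 1:* Set

$$c_{lm}(\mathbf w)=\min\Big\{P^{\max}_{lm},\ |y|\big(w_l\cos\phi-\sqrt{w_lw_m}\cos2\phi\big)\Big\}.$$

The *export capacity* $c_{lm}$ is the minimum of $c_{lm}(\mathbf w)$ over the voltage limits. The line $(l,m)$ is *flow-limited* if $c_{lm}=P_{lm}^{\max}$. A regular line $(l,m)$ is *saturated* if $P_{lm}=c_{lm}(\mathbf w)$.

*Lemma 1:* Fix a line and its end magnitudes.

(a) On $[-\phi,\phi]$, the flow $P_{lm}$ is strictly increasing in $\theta_{lm}$, and $P_{ml}$ is strictly decreasing. A regular line has $P_{lm}\le c_{lm}(\mathbf w)$. If it is unsaturated, $\theta_{lm}$ can be raised slightly while the line stays regular and within its limits.

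(b) Any $W_{lm}$ satisfying (2) can be replaced by a regular value without increasing either flow. If the line is lossy and not regular, some flow strictly decreases.

*Proof:* Part (a) follows from (3), since $0\le\phi\le\pi/2$. For (b), raise $\operatorname{Re}W_{lm}$ to $\sqrt{w_lw_m-(\operatorname{Im}W_{lm})^2}$. Both flows fall by $g$ times the increment, and now $|\theta_{lm}|\le\pi/2$. If $\theta_{lm}>\phi$, lower it to $\phi$. By (3), this strictly decreases $P_{ml}$ and does not increase $P_{lm}$. The case $\theta_{lm}<-\phi$ is symmetric. ∎

*Lemma 2:* Under Assumption 1, every physical state has the same magnitudes and flows as a regular state. Moreover, every lossy line is flow-limited and is regular in every physical state.

*Proof:* Two distinct points of a strictly decreasing curve are incomparable. The replacement in Lemma 1(b) therefore cannot change the flows of a physical line. This proves the first claim and the regularity of lossy lines.

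Suppose that $c_{lm}(\mathbf w)<P^{\max}_{lm}$ on a lossy line. At $\theta_{lm}=\phi$, the flow $P_{lm}$ is below its limit. So is $P_{ml}$, which attains its minimum there, because the curve has more than one point. Angles slightly above $\phi$ then obey the limits, contradicting regularity. ∎

### C. Exactness under a Cut Condition

*Definition 2:* The *cut condition* is

$$\underline p(\mathcal S)\le c(\mathcal S,\mathcal S^c)\qquad\text{for all }\mathcal S\subseteq\mathcal N. \tag{4}$$

A nonempty set $\mathcal S$ is a *pocket* if

$$\underline p(\mathcal A)+P^{\max}(\mathcal S\setminus\mathcal A,\mathcal A)>c(\mathcal A,\mathcal S^c)\qquad\text{for all nonempty }\mathcal A\subseteq\mathcal S. \tag{5}$$

Taking $\mathcal A=\mathcal S$ shows that every pocket violates (4).

We will use Gale's theorem [17]. Given $a_{lm}\ge0$ and real numbers $\beta_k$, there are numbers $F_{lm}=-F_{ml}\le a_{lm}$ with $\sum_mF_{km}\ge\beta_k$ for all $k$ if and only if $\beta(\mathcal S)\le a(\mathcal S,\mathcal S^c)$ for all $\mathcal S$. Thus, when all $c_{lm}\ge0$, one maximum-flow computation decides (4).

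*Lemma 3:* Let $\mathbf q\ge\underline{\mathbf p}$, and let $\mathbf W$ be a state with $\mathbf p(\mathbf W)\le\mathbf q$. There is a regular state $\mathbf X$ with the same diagonal and with $\mathbf p(\mathbf X)\le\mathbf q$ such that:

(a) every line leaving $\mathcal S=\{k:p_k(\mathbf X)<\underline p_k\}$ is saturated;

(b) $\mathcal S$ is empty or a pocket;

(c) if $\mathbf p(\mathbf W)\ne\mathbf q$, then $\mathbf p(\mathbf X)\ne\mathbf q$.

*Proof:* All states in this proof have the diagonal of $\mathbf W$. Minimize $\sum_k\max\{p_k,\underline p_k\}$ over the states with $\mathbf p\le\mathbf q$. Let $\mathbf q'=\max\{\mathbf p,\underline{\mathbf p}\}\le\mathbf q$ at a minimizer. By minimality, every state with $\mathbf p\le\mathbf q'$ satisfies $\max\{\mathbf p,\underline{\mathbf p}\}=\mathbf q'$. For such a state, $p_k<q_k'$ is therefore equivalent to $p_k<\underline p_k$.

By Lemma 1(b), there are regular states with $\mathbf p\le\mathbf q'$. Choose one, $\mathbf X$, with the most buses satisfying $p_k<q'_k$. These buses form $\mathcal S$. If a line $(k,m)$ leaving $\mathcal S$ were unsaturated, a small increase of $\theta_{km}$ would keep $k$ in $\mathcal S$ and add $m$ to it. This proves (a).

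For a nonempty $\mathcal A\subseteq\mathcal S$, sum the injections of $\mathbf X$ over $\mathcal A$. Lines inside $\mathcal A$ contribute nonnegative losses, lines to $\mathcal S^c$ are saturated, and every other flow is at least minus its limit. Hence

$$\underline p(\mathcal A)>p(\mathcal A)\ge c(\mathcal A,\mathcal S^c)-P^{\max}(\mathcal S\setminus\mathcal A,\mathcal A),$$

which proves (b).

If $\mathbf p(\mathbf X)=\mathbf q$, then $\mathbf q'=\mathbf q$, and no regular state with $\mathbf p\le\mathbf q$ has a strict component. Lemma 1(b) then forces $\mathbf p(\mathbf W)=\mathbf q$. This proves (c). ∎

*Theorem 1:* Under the cut condition (4), the SOCP relaxation is exact. If $f$ is strictly increasing, every lossy line is regular in every solution of the relaxation.

*Proof:* Let $\mathbf W$ be a solution and $\mathbf q=\mathbf p(\mathbf W)$. There is no pocket, so Lemma 3 gives a regular state with $\underline{\mathbf p}\le\mathbf p\le\mathbf q$. This state is feasible and optimal.

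If a lossy line of $\mathbf W$ is not regular, Lemma 1(b) gives a state with $\mathbf p\le\mathbf q$ and $\mathbf p\ne\mathbf q$. Lemma 3 turns it into a feasible state with the same two properties. For a strictly increasing $f$, this contradicts optimality. ∎

Theorem 1 assumes no angle restriction and no feasibility of OPF. For a lossy network with a strictly increasing cost, it also removes the separate search for phases that [9] may require.

*Corollary 1:* The relaxation is exact in each of the following cases.

(i) No minimum output exceeds the local load, that is, $\underline{\mathbf p}\le0$, and $V_l^{\min}\cos\phi\ge V_m^{\max}\cos2\phi$ for all $(l,m)\in\mathcal L$.

(ii) All lines are flow-limited, and the lossless DC approximation of OPF, with the same injection and flow limits, is feasible.

*Proof:* In case (i), all $c_{lm}\ge0$, so (4) holds. In case (ii), sum the DC balance equations over $\mathcal S$. ∎

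The voltage inequality in (i) holds for all voltage limits when $b\ge g$. For a common band of $\pm5\%$, it holds when $b\ge0.26g$.

### D. Exactness beyond the Cut Condition

*Definition 3:* Whenever a line $(k,m)$ leaves a pocket, its tail $k$ is called *critical*. If that line is not flow-limited, its head $m$ is called critical as well.

*Lemma 4:* Let $\mathbf X,\mathbf Y$ be regular states with the same diagonal. Suppose that $\mathbf p(\mathbf X)\le\mathbf q$, $\mathbf p(\mathbf Y)\ge\underline{\mathbf p}$ and $\mathbf q\ge\underline{\mathbf p}$. There is a regular state with this diagonal and with $\underline{\mathbf p}\le\mathbf p\le\mathbf q$, each of whose angles lies between the corresponding angles of $\mathbf X$ and $\mathbf Y$.

*Proof:* By Lemma 1(a), all intermediate angles give regular states. Among those with $\mathbf p\le\mathbf q$, minimize $\sum|\theta_{lm}-\theta_{lm}(\mathbf Y)|$. If $p_k<\underline p_k\le p_k(\mathbf Y)$ for some $k$, then some line has $\theta_{km}<\theta_{km}(\mathbf Y)$. Raising this angle slightly preserves $\mathbf p\le\mathbf q$ and reduces the sum, a contradiction. ∎

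*Theorem 2:* Let $\mathcal B\subseteq\mathcal N$ contain the critical buses. Suppose that for every choice of magnitudes on $\mathcal B$ within their limits, some regular state has these magnitudes and satisfies $\mathbf p\ge\underline{\mathbf p}$.

Then, for every feasible state $\mathbf W$, there is a feasible regular state $\mathbf Z$ with

$$\mathbf p(\mathbf Z)\le\mathbf p(\mathbf W),\qquad Z_{kk}=W_{kk}\quad(k\in\mathcal B).$$

In particular, the relaxation is exact. If $f$ is strictly increasing, each of its solutions gives the injections, and the magnitudes on $\mathcal B$, of a solution of OPF.

*Proof:* Put $\mathbf q=\mathbf p(\mathbf W)$. Let $\mathbf Y$ be a regular state with $\mathbf p(\mathbf Y)\ge\underline{\mathbf p}$ whose diagonal agrees with that of $\mathbf W$ on $\mathcal B$. Among all states with $\mathbf p\le\mathbf q$ and these magnitudes on $\mathcal B$, minimize

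$$\sum_{k\in\mathcal N}|w_k-Y_{kk}|. \tag{6}$$

Apply Lemma 3 to a minimizer, obtaining $\mathbf X$ and $\mathcal S$. The diagonal is unchanged, so $\mathbf X$ is also a minimizer. If $\mathcal S=\emptyset$, take $\mathbf Z=\mathbf X$. Otherwise, $\mathcal S$ is a pocket.

For $t\in[0,1]$, define $X^t_{kl}=(1-t)X_{kl}+tY_{kl}$ when $k,l\in\mathcal S$, including $k=l$. Set $X^t_{kl}=X_{kl}$ otherwise. A bus of $\mathcal S$ with a neighbor outside $\mathcal S$ is critical, so its diagonal entry does not move. Hence the $2\times2$ block of every line not inside $\mathcal S$ is unchanged. The lines inside $\mathcal S$ satisfy (2) by convexity. Thus $\mathbf X^t$ is a state with the prescribed magnitudes on $\mathcal B$.

The injections of $\mathbf X^t$ outside $\mathcal S$ do not depend on $t$. Those in $\mathcal S$ remain below $\underline p_k\le q_k$ for small $t$. The sum (6) decreases by $t\sum_{k\in\mathcal S}|X_{kk}-Y_{kk}|$. Minimality therefore gives $X_{kk}=Y_{kk}$ on all of $\mathcal S$. It follows that $\mathbf X^1$ is regular and has the diagonal of $\mathbf X$.

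We claim that $\mathbf p(\mathbf X^1)\ge\underline{\mathbf p}$. Outside $\mathcal S$, this holds by the definition of $\mathcal S$. For $k\in\mathcal S$, the lines inside $\mathcal S$ carry the flows of $\mathbf Y$, and each line $(k,m)$ leaving $\mathcal S$ is saturated. If this line is flow-limited, its flow is $P^{\max}_{km}\ge P_{km}(\mathbf Y)$. If not, both ends are critical and have the same magnitudes as in $\mathbf Y$, so Lemma 1(a) shows that its flow is again at least $P_{km}(\mathbf Y)$. Hence $p_k(\mathbf X^1)\ge p_k(\mathbf Y)\ge\underline p_k$.

Lemma 4, applied to $\mathbf X$ and $\mathbf X^1$, yields $\mathbf Z$. The remaining claims follow from the monotonicity of $f$. ∎

*Corollary 2:* Under Assumption 1, the relaxation is exact if OPF is feasible for every choice of magnitudes, within their limits, at the critical buses alone. If there is no critical bus, feasibility of OPF suffices.

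*Proof:* Combine Lemma 2 with Theorem 2. ∎

Taking $\mathcal B=\mathcal N$ recovers Theorem 1 of [9] and, for strictly increasing costs, its Theorem 2. The next lemma locates the critical buses.

*Lemma 5:* Define $d(\mathcal S)=\underline p(\mathcal S)-c(\mathcal S,\mathcal S^c)$.

(a) Every set violating (4) contains a pocket. There is no critical bus if and only if (4) holds for all $\mathcal S\ne\mathcal N$.

(b) If all lines are flow-limited, the pockets are the nonempty sets $\mathcal S$ with $d(\mathcal S)>d(\mathcal T)$ for all $\mathcal T\subsetneq\mathcal S$. The critical buses can then be found by $n$ minimum-cut computations.

*Proof:* For $\mathcal A\subseteq\mathcal S$,

$$d(\mathcal S)-d(\mathcal S\setminus\mathcal A)=\underline p(\mathcal A)+c(\mathcal S\setminus\mathcal A,\mathcal A)-c(\mathcal A,\mathcal S^c).$$

Since $c\le P^{\max}$, every minimal violating set is a pocket. Since the network is connected, some line leaves each pocket other than $\mathcal N$. This proves (a). The same identity gives the description of pockets in (b).

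In case (b), $d$ is supermodular. It therefore has a smallest maximizer $\mathcal M_m$ among the subsets of $\mathcal N\setminus\{m\}$, which one minimum cut finds. This set is empty or a pocket. For any pocket $\mathcal S$ avoiding $m$,

$$d(\mathcal S\cap\mathcal M_m)\ge d(\mathcal S)+d(\mathcal M_m)-d(\mathcal S\cup\mathcal M_m)\ge d(\mathcal S),$$

so $\mathcal S\subseteq\mathcal M_m$. Thus $k$ is critical exactly when $k\in\mathcal M_m$ for some neighbor $m$. ∎

### E. Sharpness of the Conditions

The constructions below use lines of large admittance in a narrow voltage band. Consider a line with a finite limit and a ratio $\rho=b/g\in(0,\infty)$. Set

$$w_j=1+\varepsilon u_j,\quad g=\frac1{\varepsilon^2h},\quad \Delta=u_l-u_m,\quad\kappa=\frac{1+\rho^{-2}}4,\quad \ell=\frac{\kappa\Delta^2}{h},$$

and let $D=\varepsilon^{-2}(w_lw_m-|W_{lm}|^2)$.

*Lemma 6:* Let $h$ range over a compact subset of $(0,\infty)$, let $u_l,u_m$ be bounded, and suppose that $\sup\ell<2P^{\max}_{lm}$. For all small $\varepsilon$, the following hold uniformly.

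(a) The flow pairs allowed by (2) are the points of the square $[-P^{\max}_{lm},P^{\max}_{lm}]^2$ with $D\ge0$. The physical pairs are those with $D=0$. On the square, $D/h=L_{lm}-\ell+O(\varepsilon)$.

(b) The line satisfies Assumption 1. Its physical pairs have $L_{lm}=\ell+O(\varepsilon)$ and $\theta_{lm}=O(\varepsilon)$.

The implied constants, and the reciprocal of the threshold for $\varepsilon$, are polynomial in the bounds on the data, on $1/h$ and $1/\rho$, and on $1/(2P_{lm}^{\max}-\ell)$.

*Proof:* Solving (1) for $W_{lm}$ gives

$$\operatorname{Re}W_{lm}=\frac{w_l+w_m-\varepsilon^2hL_{lm}}2,\qquad \operatorname{Im}W_{lm}=\frac{\varepsilon\big(\varepsilon h(P_{lm}-P_{ml})-\Delta\big)}{2\rho}.$$

Consequently,

$$D=\frac{w_l+w_m}2\,hL_{lm}-\frac{\Delta^2}4-\frac{\varepsilon^2h^2L_{lm}^2}4-\frac{\big(\varepsilon h(P_{lm}-P_{ml})-\Delta\big)^2}{4\rho^2}.$$

This equals $h(L_{lm}-\ell)$ plus $\varepsilon$ times a polynomial. For small $\varepsilon$, it is strictly increasing in each flow on the square, negative at the lower left corner and positive at the upper right corner. Its zero set is therefore a strictly decreasing curve. The estimates follow from the displayed formulas. ∎

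*Theorem 3:* Fix a connected graph, finite flow limits, ratios $b/g\in(0,\infty)$, a number $\eta>0$, and lower bounds satisfying

$$\underline p_j<P^{\max}(\{j\},\mathcal N\setminus\{j\})\qquad(j\in\mathcal N). \tag{7}$$

Evaluate (4) and the critical buses with $c=P^{\max}$, and let $f=\sum_jp_j$. Call a choice of admittances, voltage limits and upper bounds *admissible* if it has these ratios, Assumption 1 holds, OPF is feasible, all voltage limits are within $\eta$ of $1$, and all physical angles are below $\eta$ in absolute value.

(a) For every critical bus $k$, some admissible choice fixes all magnitudes except that of $k$ and makes the optimal value of the relaxation strictly smaller than that of OPF.

(b) If (4) fails, then for some admissible choice the relaxation has a solution that is not physical.

Condition (7) excludes only the cases in which a bus is infeasible by itself or must saturate all its lines. By (a), Corollary 2 becomes false if any critical bus is omitted. By (b) and Theorem 1, the cut condition is necessary and sufficient for all solutions of all admissible instances to be physical.

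*Proof:* Let $\mathcal S$ be a pocket and $k\in\mathcal S$.

*Step 1: target flows.* The inequalities (5) are strict. For a small $\delta>0$, Gale's theorem on the subgraph induced by $\mathcal S$ gives, after a change of sign, antisymmetric numbers $F_{jl}$ with

$$|F_{jl}|\le(1-\delta)P^{\max}_{jl},\qquad \sum_{l\in\mathcal S}F_{jl}+P^{\max}(\{j\},\mathcal S^c)\le\underline p_j-\delta\quad(j\in\mathcal S).$$

Together with (7), this shows that every bus of $\mathcal S$ has a neighbor in $\mathcal S$. Define

$$\hat P_{jl}=\begin{cases}F_{jl}+\tau_j(P^{\max}_{jl}-F_{jl}),& j,l\in\mathcal S,\\ P^{\max}_{jl},& j\in\mathcal S,\ l\notin\mathcal S,\\ (1-\delta)P^{\max}_{jl},& j\notin\mathcal S.\end{cases}$$

By (7), we can choose $\tau_j\in(0,1)$ so that $\hat p_j=\underline p_j$ on $\mathcal S$. For small $\delta$, we also have $\hat p_j>\underline p_j$ outside $\mathcal S$. Every target loss satisfies $0<\hat L_{jl}<2P^{\max}_{jl}$.

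*Step 2: the instance.* Fix distinct values $u_j\in[-2,-1]$ for $j\ne k$, and let $u_k=t$ range over $[0,1]$. On each line, choose $h$ so that the target pair has $D=0$ at $t=1$. The implicit function theorem gives such an $h$, equal to $\kappa\Delta^2/\hat L+O(\varepsilon)$ with $\Delta$ evaluated at $t=1$. Up to $O(\varepsilon)$, we then have $\ell=\hat L$ on the lines not incident to $k$, and

$$\ell_{kj}=\hat L_{kj}\left(\frac{t-u_j}{1-u_j}\right)^2 \tag{8}$$

on the lines at $k$. Take upper bounds too large to bind. The target flows are feasible and physical at $t=1$. By Lemma 6, the instance is admissible for small $\varepsilon$.

*Step 3: the value of OPF.* In a feasible physical state,

$$\underline p(\mathcal S)\le P^{\max}(\mathcal S,\mathcal S^c)+\text{(losses inside }\mathcal S).$$

The target flows satisfy this with equality. Bus $k$ has a neighbor in $\mathcal S$, and (8) is increasing in $t$ with derivative bounded away from zero. Hence $t=1-O(\varepsilon)$. The cost equals the total loss, so every feasible physical state costs $\sum\hat L+O(\varepsilon)$, with each line counted once.

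*Step 4: the relaxation.* At $t=0$, the target flows still have $D=0$ away from $k$. On the lines at $k$, the value of $D$ exceeds a positive constant independent of $\varepsilon$. The target flows thus define a feasible state that is not physical.

For (a), choose $\mathcal S$ and $m\notin\mathcal S$ so that $(k,m)$ leaves $\mathcal S$. Since $\hat p_m>\underline p_m$, we can lower $\hat P_{mk}$ by a constant $\sigma>0$ independent of $\varepsilon$ and remain feasible. The gap is at least $\sigma-O(\varepsilon)>0$.

For (b), a pocket exists by Lemma 5. If it is not $\mathcal N$, apply (a). If it is $\mathcal N$, the nonphysical state above has $\mathbf p=\underline{\mathbf p}$ and is therefore optimal. ∎

These instances have heavy losses. Theorem 3 is a worst-case statement and does not assert a gap in every network with a critical bus. The next theorem shows that, unless P = NP, no other polynomial-time method closes the gap in general.

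*Theorem 4:* It is strongly NP-hard to approximate the optimal value of OPF within $0.1$. This holds even when $f=\sum_jp_j$, all lines have $b=g$, Assumption 1 holds, OPF is feasible, and exactly one bus is critical.

*Proof:* Let $H$ be a connected graph with $\mu$ edges, and let $1\le K\le\mu$ be an integer. Deciding whether $H$ has a cut with at least $K$ edges is NP-complete [18]. (A disconnected instance can be connected by identifying one vertex from each component.)

Choose a vertex $v$, and add buses $k,m$ and lines $(v,k)$, $(k,m)$. In the setting of Lemma 6 with $\rho=1$, fix $u_v=u_m=0$. Let every other $u_j$, including $t=u_k$, range over $[0,1]$. Choose $h$ so that $\ell=(u_i-u_j)^2$ on the edges of $H$ and $\ell=Kt^2$ on both new lines. The limit of $(k,m)$ is $\mu$, and all other limits are $4\mu$. Set

$$\underline p_k=\mu+K-\tfrac14,\qquad\underline p_m=-\mu,\qquad \underline p_j=0\quad(j\in H),$$

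with upper bounds too large to bind.

By Lemma 6, an inverse-polynomial $\varepsilon$ ensures Assumption 1 and keeps the sum of all the errors $|L-\ell|$ below $0.01$. The admittances, limits and squared voltage bounds are ratios of polynomially bounded integers. By Lemma 6(a), on a line of limit $4\mu$, any prescribed flow of absolute value at most $2\mu$ belongs to a physical pair.

A set with $d>0$ must contain $k$ and cut no line of limit $4\mu$. The only such sets are $\mathcal S=H\cup\{k\}$ and $\mathcal N$, and both have $d=K-\frac14$. Hence $\mathcal S$ is the only pocket, and $k$ is the only critical bus.

A feasible point is obtained by taking $u=0$ and zero flows on $H$, together with $t=1$, $P_{kv}=K-\frac14$ and $P_{km}=\mu$.

Suppose that $H$ has a cut of size $K'\ge K$. Take $t=0$, with $u_j=0$ on the side of $v$ and $u_j=\sqrt{K/K'}$ on the other side. Choose a spanning tree of $\mathcal S$ rooted at $k$. On each line of $H$ outside the tree, set one flow to zero. Working up from the leaves, choose the flow from each $j\in H$ to its parent so that $p_j=0$. The absolute value of each such flow is a sum of losses, so it is at most $K+0.01\le2\mu$. Then $P_{kv}$ equals the loss inside $\mathcal S$, which is at least $K-0.01$. Setting $P_{km}=\mu$ gives a feasible point of cost at most $K+0.01$.

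Suppose instead that every cut has at most $K-1$ edges. The convex function $\sum(u_i-u_j)^2$ is then at most $K-1$ on the unit cube. Feasibility requires a loss of at least $K-\frac14$ inside $\mathcal S$, so $Kt^2\ge0.74$. The line $(k,m)$ loses at least $0.73$, and the cost is at least $K+0.48$. An approximation within $0.1$ distinguishes the two cases. ∎

### F. Absence of Spurious Local Minima

*Theorem 5:* Suppose that all lines are flow-limited, no bus is critical, and $f$ is convex. Then every regular local minimizer of OPF is a global minimizer. In particular, for a lossy network with a convex cost, no critical bus and Assumption 1, every local minimizer is global.

*Proof:* Let $\mathbf W^0$ be feasible and regular, and let $\mathbf W^1$ be a feasible state of lower cost. We construct cheaper feasible regular states arbitrarily close to $\mathbf W^0$.

Put $\mathbf W^s=(1-s)\mathbf W^0+s\mathbf W^1$ and $\mathbf q^s=\mathbf p(\mathbf W^s)$. Then $f(\mathbf q^s)<f(\mathbf q^0)$ for $s\in(0,1]$. Let $\mathbf X^s$ be obtained from $\mathbf W^s$ by Lemma 1(b). As $s\to0$, any limit point of $\mathbf X^s$ is regular, has the diagonal of $\mathbf W^0$, and has no larger flows than $\mathbf W^0$. By Lemma 1(a), $\mathbf X^s\to\mathbf W^0$.

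Next, start from $\mathbf W^0$. Whenever an unsaturated line $(k,m)$ has $p_k=\underline p_k$ and $p_m>\underline p_m$, raise its angle by so little that $p_m$ stays above $\underline p_m$. After at most $n$ steps we obtain a regular state $\mathbf Y$, as close to $\mathbf W^0$ as desired. It satisfies $\mathbf p(\mathbf Y)\ge\underline{\mathbf p}$, and all lines leaving $\mathcal S=\{k:p_k(\mathbf Y)=\underline p_k\}$ are saturated.

Since $\mathbf W^1$ is cheaper than $\mathbf W^0$, we have $\mathbf q^0\ne\underline{\mathbf p}$, and so $\mathcal S\ne\mathcal N$. The losses of $\mathbf Y$ inside $\mathcal S$ add up to $d(\mathcal S)$, which is at most zero by Lemma 5(a). They therefore vanish.

Orient each line once, directing the lines between $\mathcal S$ and $\mathcal S^c$ out of $\mathcal S$. At the magnitudes of $\mathbf W^s$, the regular values of $P_{lm}$ form an interval $[a^s_{lm},P^{\max}_{lm}]$, and $P_{ml}=P^{\max}_{ml}$ at its left end. This follows from Lemma 1(a), because the line is flow-limited. Define a regular state $\mathbf Y^s$ with these magnitudes by

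$$P_{lm}(\mathbf Y^s)=\max\{P_{lm}(\mathbf Y),a^s_{lm}\}.$$

On each line, either $P_{lm}$ has its value in $\mathbf Y$, or both flows are at least their values in $\mathbf Y$. Taking limit points and using Lemma 1(a) gives $\mathbf Y^s\to\mathbf Y$. Thus $p_k(\mathbf Y^s)>\underline p_k$ outside $\mathcal S$ for small $s$.

The lines leaving $\mathcal S$ remain saturated. On a line inside $\mathcal S$, both flows are at least their values in $\mathbf Y$; in the first alternative above, this is because $P_{ml}\ge-P_{lm}(\mathbf Y)=P_{ml}(\mathbf Y)$. Hence $\mathbf p(\mathbf Y^s)\ge\underline{\mathbf p}$.

Lemma 4, applied to $\mathbf X^s$, $\mathbf Y^s$ and $\mathbf q^s$, gives a feasible regular state of cost at most $f(\mathbf q^s)<f(\mathbf q^0)$. Its angles lie between those of $\mathbf X^s$ and $\mathbf Y^s$, so it can be made arbitrarily close to $\mathbf W^0$. The last claim follows from Lemma 2. ∎

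*Remark 1:* Like Theorems 1 and 2 of [9], our results concern active power in a network with phase shifters. We make no claim about reactive-power limits, which [9] discusses in a remark. When pockets exist, Theorem 2 proves that optimal phases exist but does not give a polynomial-time method for finding them.

## IV. Conclusions

For active-power OPF with phase shifters and a nondecreasing cost, the SOCP relaxation can fail only if the minimum generation of some set of buses exceeds its load plus its export capacity. This cut condition replaces both assumptions of [9]. When it fails and the flow curves are monotone, feasibility for all voltage magnitudes is needed only at the critical buses. For lossy lines and nondegenerate bounds, these buses are found by minimum cuts, and each of them is necessary in the worst case. Whether a comparable description exists under reactive-power limits remains open.
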